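\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{bm}
\usepackage{cite}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{rmk}{Remark}

\begin{document}
\title{A Short Proof of the Test Bound for\\ Random Nonadaptive Tropical Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pooled PCR tests report a cycle count, and the tropical codes of Wang, Gabrys and Vardy use such counts to recover the infection levels of $n$ people, at most $d$ of whom are infected. Kwan and Wang showed that $t>2e(d^2\log(ne/d)+d\log(d/\epsilon)+2d)$ independent random pools, drawn from a suitable distribution, support a tropical code with probability at least $1-\epsilon$. We give a short, self-contained proof of their theorem. It keeps their constants and covers every pool distribution that meets their condition. The idea is to choose the delays by tossing one coin per test: either nobody is delayed, or person $j$ is delayed by $j$ cycles. If the tests of each kind are $(d-1)$-disjunct, then two tests are enough to refute any supposed ambiguity, and the theorem follows from a union bound. Farkas' lemma, the Chernoff bound, binomial asymptotics and the cycle argument for doubly disjunct designs are not needed. The delays are at most $n$.
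\end{abstract}

\section{Introduction}
\label{sec:intro}

A polymerase chain reaction (PCR) test doubles the viral material in a tube once per cycle and reports the cycle at which it becomes detectable. This number is the \emph{Ct value}, and it is taken to be $\infty$ for a healthy specimen. When specimens are pooled, the one with the least Ct value dominates the reading. When a specimen is added $\delta$ cycles late, its Ct value effectively grows by $\delta$.

Wang, Gabrys and Vardy~\cite{WGV} describe this in min-plus, or tropical, arithmetic. The Ct values of $n$ people form a vector $\vec{x}\in(\N\cup\{0,\infty\})^n$, and $t$ nonadaptive tests form a \emph{schedule matrix} $S\in(\N\cup\{0,\infty\})^{t\times n}$. Test $i$ \emph{contains} person $j$ if the delay $S_{ij}$ is finite, and it returns
\[
(S\odot\vec{x})_i=\min_{1\le j\le n}(S_{ij}+x_j).
\]
Let $\mathcal{R}_{n,d}$ be the set of vectors with at most $d$ finite entries. We call $S$ a \emph{$(t,n,d)$-tropical code} if $\vec{x}\mapsto S\odot\vec{x}$ is injective on $\mathcal{R}_{n,d}$.

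The main theorem of Kwan and Wang~\cite[Theorem~3]{KW} states that their random pools yield such a code with probability at least $1-\epsilon$ whenever
\begin{equation}
\label{eq:bound}
t>2e\left(d^2\log\frac{ne}{d}+d\log\frac{d}{\epsilon}+2d\right).
\end{equation}
Their proof shows that the pools are likely to be doubly disjunct, and then takes the finite delays from an existence theorem in~\cite{WGV}.

In this paper we keep the pools and supply the delays directly. Half of the tests, on average, have no delays, and the others delay person $j$ by $j$ cycles. With this choice, injectivity is proved by inspecting one test of each kind. Double disjunction comes out as a by-product, so the conclusion that~\cite{KW} draws about the pools is recovered as well. The whole argument consists of the proofs of Theorems~\ref{thm:two} and~\ref{thm:main}, which use no outside result.

{\bf Notation.} Throughout, $1\le d\le n$, logarithms are natural, and $[n]=\{1,\dots,n\}$. The infected set of $\vec{x}$ is $\I(\vec{x})=\{j:x_j<\infty\}$. Random vectors and matrices are written in bold. A test \emph{isolates $j$ from} $\K\subseteq[n]\setminus\{j\}$ if it contains $j$ and no member of $\K$.

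\section{Summary of Existing Results}
\label{sec:summary}

Ignoring the finite delays of a schedule leaves a block design, in which the block of person $j$ is the set of tests containing $j$. The following properties depend only on this design. The first goes back to Kautz and Singleton~\cite{KS}, and the second is used in~\cite{WGV,KW}.

\begin{defn}[Disjunct Tests]
Let $0\le r<n$. A collection of tests is \emph{$r$-disjunct} if, for every $j\in[n]$ and every $\K\subseteq[n]\setminus\{j\}$ with $|\K|\le r$, one of the tests isolates $j$ from $\K$. It is \emph{$r$-doubly disjunct} if at least two of them always do.
\end{defn}

It suffices to check the sets with $|\K|=r$, since a smaller set can be enlarged. The proof in~\cite{KW} rests on the next result, which we state only for comparison.

\begin{thm}[Theorem 31 in~\cite{WGV}, as quoted in~\cite{KW}]
\label{thm:wgv}
Any $(d-1)$-doubly disjunct collection of $t$ tests on $n$ people can be given finite delays that make it a $(t,n,d)$-tropical code.
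\end{thm}

For general $d$, the delays are $S_{ij}=2^{i+jt}$. The proof builds a bipartite graph from two competing infected sets, finds a cycle in it, and examines an alternating sum of delays around the cycle.

Three ingredients of our argument are borrowed. First, identifying a person by the difference between two delays is the ``diff-lay'' idea of~\cite{WGV}, whose Theorem~8 uses it to find a single infection with two tests. Second, an undelayed test bounds the Ct value of each participant from below. This is the basis of the tropical COMP algorithm of Paligadu, Johnson and Aldridge~\cite[Lemma~2.3]{PJA}. Third, the use of Bernoulli pools and a union bound to obtain disjunct designs is classical; see~\cite{DH} or~\cite[Section~4.1.2]{Che}. Our contribution is the two-test argument of the next section and its use in place of Theorem~\ref{thm:wgv}.

\section{Result I: A Deterministic Construction from Two Disjunct Designs}
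\label{sec:det}

Call a test \emph{flat} if every person it contains has delay $0$, and \emph{staggered} if every person $j$ it contains has delay $j$.

\begin{thm}
\label{thm:two}
Let $S$ be a $t\times n$ schedule matrix whose flat tests are $(d-1)$-disjunct and whose staggered tests are $(d-1)$-disjunct. Then $S$ is a $(t,n,d)$-tropical code, and its tests are $(d-1)$-doubly disjunct.
\end{thm}

\begin{IEEEproof}[\bf Proof]
Suppose that $S\odot\vec{x}=S\odot\vec{y}$ for distinct $\vec{x},\vec{y}\in\mathcal{R}_{n,d}$. Let $j$ be the largest index with $x_j\ne y_j$, and name the vectors so that $x_j<y_j$. In particular, $j\in\I(\vec{x})$.

Take a staggered test that isolates $j$ from $\I(\vec{x})\setminus\{j\}$. It returns $x_j+j$ on $\vec{x}$, and hence also on $\vec{y}$. So it contains some $k\in\I(\vec{y})$ with
\[
y_k+k=x_j+j .
\]
Since $y_j>x_j$, we have $k\ne j$. The test contains no member of $\I(\vec{x})$ other than $j$, so $x_k=\infty\ne y_k$. The choice of $j$ now gives $k<j$, and therefore $y_k>x_j$.

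Next take a flat test that isolates $j$ from $\I(\vec{y})\setminus\{j,k\}$. This set has at most $d-1$ elements because $k\in\I(\vec{y})$. The test returns at most $x_j$ on $\vec{x}$ and at least $\min\{y_j,y_k\}>x_j$ on $\vec{y}$, a contradiction.

Double disjunction holds because each kind of test supplies its own isolating test.
\end{IEEEproof}

\begin{rmk}
The flat and staggered pools may be unrelated, which is what allows us to treat independent random pools. They may also be two copies of one $(d-1)$-disjunct design, as in the doubling construction of~\cite[Theorem~2]{KW}. We claim no priority for that special case. Section~VI of~\cite{WGV} gives a second sufficient condition for general $d$, whose text we have not been able to consult, and the two may overlap.
\end{rmk}

\section{Result II: The Probabilistic Construction}
\label{sec:prob}

\subsection{Definition}

Following~\cite{KW}, a random $t\times n$ schedule matrix $\bm{S}$ is a \emph{$(t,n,d,\epsilon)$-tropical code} if the probability that it fails to be a $(t,n,d)$-tropical code is at most $\epsilon$. We identify a pool with its indicator vector in $\{0,1\}^n$.

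\begin{defn}
A random pool $\bm{s}$, or its distribution, is \emph{$q$-isolating} if
\begin{equation}
\label{eq:iso}
\Prob(\bm{s}_j=1\text{ and }\bm{s}_k=0\text{ for all }k\in\K)\ge q
\end{equation}
for every $j\in[n]$ and every $\K\subseteq[n]\setminus\{j\}$ with $|\K|=d-1$.
\end{defn}

\subsection{Construction}
\label{sec:construction}

Given $\epsilon\in(0,1)$, set
\begin{equation}
\label{eq:q}
m=d\binom{n}{d},\qquad q=\frac{4+2\log(m/\epsilon)}{t}.
\end{equation}
Here $m$ is the number of pairs $(j,\K)$ in~\eqref{eq:iso}. Draw $t$ pools independently from a $q$-isolating distribution. Make each pool a flat or a staggered test according to an independent fair coin, and let $\bm{S}$ be the resulting schedule. Its rows are i.i.d., and its finite delays are at most $n$.

Our $q$ is the quantity $(2+\Delta)/t$ of~\cite{KW}, with the value of $\Delta$ chosen in their proof. They ask for a distribution that satisfies~\eqref{eq:iso} with equality, never gives the empty pool, and is \emph{symmetric}, meaning that pools of equal size are equally likely. Every distribution they allow is therefore allowed here.

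\subsection{Performance of the construction}

\begin{thm}
\label{thm:main}
Let $1\le d\le n$ and $0<\epsilon<1$. Let $t$ satisfy~\eqref{eq:bound}, and let $q$ be given by~\eqref{eq:q}.
\begin{enumerate}
\item There is a symmetric $q$-isolating distribution on nonempty pools. For $d\ge2$, it can be chosen with equality in~\eqref{eq:iso}.
\item For every $q$-isolating distribution, $\bm{S}$ is a $(t,n,d,\epsilon)$-tropical code, and its tests are $(d-1)$-doubly disjunct with probability at least $1-\epsilon$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}[\bf Proof]
1) By $\binom{n}{d}\le(ne/d)^d$ and~\eqref{eq:bound},
\[
tq\le2\left(d\log\frac{ne}{d}+\log\frac{d}{\epsilon}+2\right)<\frac{t}{ed},
\]
so $q<1/(ed)$. If $d=1$, always take the full pool $[n]$. If $d\ge2$, include each person independently with probability $p$, and replace an empty pool by the full pool. Neither of these two pools isolates anyone from a nonempty set, so the left side of~\eqref{eq:iso} equals $p(1-p)^{d-1}$. This is $0$ at $p=0$ and exceeds $1/(ed)$ at $p=1/d$, so it equals $q$ for some $p$ in between.

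2) Fix one of the $m$ pairs $(j,\K)$ and one of the two kinds of test. Each row, independently, is of that kind and isolates $j$ from $\K$ with probability at least $q/2$. By the union bound, the hypothesis of Theorem~\ref{thm:two} fails with probability at most
\[
2m\left(1-\frac q2\right)^{t}\le 2m\,e^{-tq/2}=\frac{2\epsilon}{e^{2}}<\epsilon .
\]
When it holds, Theorem~\ref{thm:two} gives both conclusions.
\end{IEEEproof}

\begin{rmk}
Equality in~\eqref{eq:iso} cannot be required for all $t$ when $d=1$. If the pool is never empty, then some person belongs to it with probability at least $1/n$, whereas $q\to0$ as $t\to\infty$. This is one reason to state~\eqref{eq:iso} as an inequality.
\end{rmk}

\section{Comparison}
\label{sec:comparison}

We compare the proof above with three other routes to a random tropical code.
\begin{enumerate}
\item \emph{The proof in~\cite{KW}.} It obtains the pool distribution from Farkas' lemma, maximizes a ratio of binomial coefficients, and estimates that ratio asymptotically. It then applies a Chernoff bound and Theorem~\ref{thm:wgv}. None of these five steps occurs above.

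\item \emph{The same proof with Bernoulli pools.} The classical choice of pools removes the first three steps. One must still bound a binomial lower tail and prove Theorem~\ref{thm:wgv}, which carries all the reasoning about Ct values. Our proof needs only the probability of no success in $t$ trials, and it replaces the graph, the cycle and the alternating sum by two tests.

\item \emph{A $d$-disjunct design without delays.} Here $x_j$ is the largest outcome among the tests containing $j$, which is the tropical COMP rule~\cite{PJA}. This gives codes quickly, but it needs $d$-disjunction in place of $(d-1)$-disjunction, and it cannot prove Theorem~\ref{thm:main}.
\end{enumerate}

To justify the last claim, let $n>d\ge2$, and take $t$ so large that~\eqref{eq:bound} holds and $\lambda=q\binom{n}{d-1}\le1$. With probability $\lambda$, let the pool omit a uniformly random set of $d-1$ people, and otherwise let it be full. This distribution meets all the requirements of~\cite{KW}. Yet every set of $d$ people meets every pool. Without delays, all vectors with $d$ entries equal to $0$ and the rest infinite therefore have the same outcomes. Delays are thus necessary for the theorem in its full generality.

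Our schedules differ from those of~\cite{KW} only in their finite delays, which are at most $n$ rather than of the form $2^{i+jt}$. Since Theorem~\ref{thm:main} also proves double disjunction, the delays of Theorem~\ref{thm:wgv} may be used on the same pools with the same error bound, exactly as in~\cite{KW}.

\section{Conclusion}
\label{sec:conclusion}

We have reproved the theorem of Kwan and Wang, with its constants and for all of its pool distributions, from a two-test argument and a union bound. The factor $2$ in~\eqref{eq:bound} appears as the cost of using two kinds of test. As reported in~\cite{KW}, Wang, Gabrys and Vardy conjecture that polynomial delays suffice in Theorem~\ref{thm:wgv}. Theorem~\ref{thm:two} gives delays at most $n$ for designs whose tests split into two $(d-1)$-disjunct collections. It does not address doubly disjunct designs without such a splitting.

\end{document}
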